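\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb,amsmath,amsthm,booktabs,tikz}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{A complete reversal theorem for paired comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-consistency is known to conflict with independence of irrelevant matches: in an example with four objects, the result between two of them decides the order of the other two. We determine how large this effect can be. For every $n\ge4$, there is a ranking problem with $n$ objects and at most three comparisons per pair in which changing the winner of one match forces every self-consistent method to reverse the strict ranking of all $n-2$ other objects. If $n\ge250$, no such example exists with at most two comparisons per pair. We also construct a self-consistent method that limits the effect of changing one result on a fixed schedule. At most $(d-1)^2$ pairs of other objects are affected if no object has more than $d$ comparisons, and at most $(n-1)(n-3)/3$ pairs, about two thirds of all, if no comparison is repeated. These bounds are optimal for $n\ge2d$ and for $n$ divisible by three, respectively.

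\medskip
\noindent\textbf{\emph{JEL} classification number}: C44, D71

\noindent\textbf{\emph{MSC} class}: 05C50, 91B14
\end{abstract}

\section{Introduction}

When the participants of a tournament face different opponents, a ranking method has to decide whether the strength of these opponents counts. Self-consistency \citep{CS97} says that it does: the same results are worth more against opponents who are ranked higher. Independence of irrelevant matches \citep{Rub80,GHL14} says that the order of two objects should not depend on a comparison in which neither takes part. \citet[Theorem~3.1]{Csa19a} has shown that no scoring procedure has both properties.

His proof uses four objects, so it exhibits a single pair whose order depends on an irrelevant match. It leaves room for a self-consistent method that is almost independent, in the sense that one result can influence only a small part of a long ranking. The present paper rules this out. For every $n\ge4$, we give a ranking problem in which one match determines the strict order of all $n-2$ objects that do not play in it, and the opposite result turns this order upside down (Theorem~\ref{T:main}). For even $n$, the schedule is a triple round-robin tournament with three rounds left to play, although the two axioms are compatible on complete round-robin tournaments \citep[Proposition~4.3]{Csa19a}.

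We then examine what such an example requires. Three comparisons per pair cannot be replaced by two if $n\ge250$ (Theorem~\ref{T:two}). Without repeated comparisons, the largest share of pairs that a change of one result can be forced to reverse tends to $2/3$. If every object has at most $d$ comparisons, as in a Swiss-system tournament, the largest number of such pairs is $(d-1)^2$ for all $n\ge2d$ (Theorem~\ref{T:upper} and Proposition~\ref{P:sharp}). These upper bounds concern changes of a result on a fixed schedule.

The effect of a single game has been studied for particular rating methods \citep{CKLP11,Bur12}. Counting the pairs reordered by a small change of the input is the idea behind rank stability in link analysis \citep{BRRT05}, a property that PageRank and HITS lack \citep{LM05}. Our lower bounds differ in that they hold for all self-consistent methods at once. The closest axiomatic results, besides \citet{Csa19a}, are the impossibility theorems of \citet{AT08} and \citet{Csa19b}, which do not measure the extent of the violation.

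Section~\ref{S2} recalls the model and prepares two tools for working with self-consistency. Section~\ref{S3} contains the reversal theorem, Section~\ref{S4} deals with its limits, and Section~\ref{S5} gives a summary.

\section{Preliminaries}\label{S2}

We use the framework of \citet{Csa19a}, with objects denoted by lower-case letters.

\subsection{Ranking problems and rankings}

A \emph{ranking problem} $(N,R,M)$ consists of a set $N$ of $n$ objects, a symmetric \emph{matches matrix} (or \emph{schedule}) $M=[m_{ij}]$ of nonnegative integers with zero diagonal, and a real skew-symmetric \emph{results matrix} $R=[r_{ij}]$ with $|r_{ij}|\le m_{ij}$. Objects $i$ and $j$ are compared $m_{ij}$ times, and $r_{ij}$ is the net result of $i$ in these comparisons. For $U\subseteq N$, put
\[
m_i(U)=\sum_{w\in U}m_{iw},\qquad d_i=m_i(N),\qquad s_i=\sum_{w\in N}r_{iw},\qquad m=\max_{i,j}m_{ij}.
\]
The number $s_i$ is the \emph{row sum} of $i$. The problem is \emph{balanced} if all $d_i$ are equal, \emph{unweighted} if $m\le1$, and \emph{extremal} if $|r_{ij}|\in\{0,m_{ij}\}$ for all $i,j$. A set $V\subseteq N$ is a \emph{macrovertex} \citep{Che94} if $m_{iw}=m_{jw}$ for all $i,j\in V$ and $w\notin V$.

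A \emph{ranking} is a weak order $\succeq$ on $N$, with strict part $\succ$ and indifference $\sim$. Its \emph{classes} are the equivalence classes of $\sim$, and its \emph{upper sets} are the sets $\{w:w\succeq i\}$, $i\in N$. A \emph{scoring procedure} assigns real scores to the objects in every ranking problem. Only the induced rankings matter here, so a procedure will be specified by its rankings.

\subsection{Self-consistency}

In an unweighted problem, the \emph{opponents} of $i$ are the objects $w$ with $m_{iw}=1$.

\begin{axiom}\label{A:SC}
\emph{Self-consistency} ($SC$) \citep{CS97,Csa19a}: A ranking $\succeq$ is self-consistent for $(N,R,M)$ if the following holds for any two objects $i,j$. Suppose that $R=\sum_{p=1}^mR^{(p)}$ and $M=\sum_{p=1}^mM^{(p)}$, where each $(N,R^{(p)},M^{(p)})$ is unweighted. Suppose also that, in the $p$th problem, there is a bijection $\pi_p$ from the opponents of $i$ to those of $j$ such that
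\[
r^{(p)}_{iw}\ge r^{(p)}_{j\pi_p(w)}\quad\text{and}\quad w\succeq\pi_p(w)\qquad\text{for all }p\text{ and }w.
\]
Then $i\succeq j$, and $i\succ j$ if at least one of these relations is strict. A scoring procedure is self-consistent if all its rankings are.
\end{axiom}

The axiom does not link different problems, so any choice of a self-consistent ranking for each problem gives a self-consistent procedure. Replacing each $\pi_p$ by its inverse shows that a ranking is self-consistent for $(N,R,M)$ if and only if its reverse is self-consistent for $(N,-R,M)$.

The next two lemmata allow us to work with upper sets instead of decompositions.

\begin{lemma}\label{L:nec}
Let $\succeq$ be self-consistent and let $i\ne j$ satisfy $d_i=d_j$. Assume that $r_{iw}\ge0\ge r_{jw}$ for all $w$, and $m_i(U)\ge m_j(U)$ for all upper sets $U$. Then $i\succeq j$, and $i\succ j$ if one of these inequalities is strict.
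\end{lemma}

\begin{proof}
List the objects from best to worst, repeating each $w$ exactly $m_{iw}$ times, and make the corresponding list for $j$. Each entry of the first list is weakly above the entry in the same position of the second. It is strictly above in some position if $m_i(U)>m_j(U)$ for some $U$.

Form a bipartite multigraph on a left and a right copy of $N$, in which each position gives an edge joining its two entries. The left copy of $w$ has degree $m_{iw}$, and the right copy has degree $m_{jw}$. Add $m-m_{ij}$ dummy edges between the left copy of $j$ and the right copy of $i$. All degrees are at most $m$, so by the theorem of \citet{Kon16} the edges can be coloured with $m$ colours such that edges sharing an endpoint have different colours.

In the $p$th problem, let $i$ meet $w$ if a non-dummy edge of colour $p$ ends at the left copy of $w$, and let $j$ meet $w$ if such an edge ends at the right copy of $w$. The two rules agree on the pair $\{i,j\}$, because both select the colours absent from the dummy edges. Place the comparisons of any remaining pair in distinct problems arbitrarily, and divide every result equally among the comparisons of its pair. The non-dummy edges of colour $p$ define $\pi_p$, and Axiom~\ref{A:SC} applies.
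\end{proof}

\begin{lemma}\label{L:suf}
Suppose that a ranking has the following property: if $s_i\ge s_j$ and $m_i(U)\ge m_j(U)$ for all upper sets $U$, then $i\succeq j$, and $i\succ j$ if one of these inequalities is strict. Then it is self-consistent.
\end{lemma}

\begin{proof}
Adding the relations in Axiom~\ref{A:SC} over all comparisons gives $s_i\ge s_j$ and $m_i(U)\ge m_j(U)$. A strict inequality between results gives $s_i>s_j$. If $w\succ\pi_p(w)$, then $m_i(U)>m_j(U)$ for $U=\{v:v\succeq w\}$.
\end{proof}

\section{The reversal theorem}\label{S3}

From now on, $n\ge4$.

\subsection{Minimal independence}

\begin{definition}
Two different ranking problems $(N,R,M)$ and $(N,R',M)$ are \emph{adjacent} if they differ only in the result between two objects, which are always denoted by $k$ and $\ell$. The other $n-2$ objects are the \emph{bystanders}. A scoring procedure \emph{disturbs} a pair of bystanders if their relation ($\succ$, $\sim$ or $\prec$) is not the same in the two problems. It \emph{reverses} the pair if it orders the two objects strictly in both problems, in opposite ways.
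\end{definition}

Note that $m_{k\ell}\ge1$, and that each bystander has the same row sum in the two problems. A procedure that is independent of irrelevant matches disturbs no pair. The following axiom asks for much less.

\begin{axiom}
\emph{Minimal independence} ($MI$): For any two adjacent ranking problems, at least one pair of bystanders is not reversed.
\end{axiom}

\subsection{A match that decides the whole ranking}

\begin{example}\label{E:ladder}
Let $q=\lfloor n/2\rfloor$ and $V=\{a_1,\dots,a_q,b_1,\dots,b_q\}$, with the conventions $a_0=a_1$, $b_0=b_1$, $a_{q+1}=a_q$ and $b_{q+1}=b_q$. Start with three comparisons between any two objects of $V$, and delete comparisons so that, for $1\le h\le q$,
\[
a_h\ \text{misses}\ b_{h-1},\,b_h,\,b_{h+1}
\qquad\text{and}\qquad
b_h\ \text{misses}\ a_{h-1},\,a_h,\,a_{h+1}.
\]
An object listed twice is missed twice, see Figure~\ref{F1}.

If $n$ is even, let $N=V$ and $\ell=b_1$. If $n$ is odd, let $\ell$ be an additional object that meets each member of $V$ once. In both cases, $k=a_1$ meets $\ell$ exactly once. Let $r_{k\ell}=-r_{\ell k}=1$, let all other results be zero, and put $R'=-R$.
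\end{example}

\begin{figure}[htbp]
\centering
\caption{The deleted comparisons of Example~\ref{E:ladder} for $q=5$}\label{F1}
\medskip
\begin{tikzpicture}
\foreach \h in {1,...,5}{
 \node[draw] (a\h) at (2*\h,1.8) {$a_{\h}$};
 \node[draw] (b\h) at (2*\h,0) {$b_{\h}$};}
\foreach \h/\g in {1/2,2/3,3/4,4/5}{\draw (a\h)--(b\g); \draw (b\h)--(a\g);}
\foreach \h in {2,3,4}{\draw (a\h)--(b\h);}
\foreach \h in {1,5}{\draw (a\h) to[bend left=12] (b\h); \draw (a\h) to[bend right=12] (b\h);}
\end{tikzpicture}
\end{figure}

The two problems are adjacent and extremal, and $m=3$. For even $n$ they are also balanced. The deleted comparisons form a $3$-regular bipartite multigraph, so they can be arranged in three full rounds.

\begin{theorem}\label{T:main}
In Example~\ref{E:ladder}, every self-consistent ranking for $(N,R,M)$ satisfies
\[
a_1\succ a_2\succ\dots\succ a_q\succ b_q\succ\dots\succ b_2\succ b_1,
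\]
and every self-consistent ranking for $(N,R',M)$ orders these objects in the opposite way. Hence, for every $n\ge4$, there are adjacent problems with $m=3$ in which every self-consistent scoring procedure reverses all $\binom{n-2}{2}$ pairs of bystanders.
\end{theorem}

\begin{proof}
Since $R'=-R$, it suffices to consider a self-consistent ranking $\succeq$ for $(N,R,M)$.

For $i\in V$, let $H_i$ be the multiset consisting of three copies of $i$ and the three objects missed by $i$. Let $H_i(U)$ be the number of its members in $U$. Then
\[
m_j(U)-m_i(U)=H_i(U)-H_j(U)\qquad(i,j\in V,\ U\subseteq N).
\]
Write $H_i\unrhd H_j$ if the members of $H_i$ can be paired with those of $H_j$ so that each is weakly above its partner. Write $H_i\rhd H_j$ if, in addition, one of them is strictly above its partner. Within $V$, only $a_1$ has a win and only $b_1$ can have a loss. Lemma~\ref{L:nec} therefore gives, for distinct $i,j\in V$ with $i\ne a_1$ and $j\ne b_1$,
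\begin{equation}\label{rule}
H_i\unrhd H_j\ \Longrightarrow\ j\succeq i,
\qquad\qquad
H_i\rhd H_j\ \Longrightarrow\ j\succ i.
\end{equation}
We shall use the \emph{cross pairing} of $H_i$ and $H_j$, which pairs the three copies of $i$ with the objects missed by $j$, and the objects missed by $i$ with the three copies of $j$.

Let $S_h=\{a_h,\dots,a_q,b_h,\dots,b_q\}$. We prove by induction on $h$ that $a_h$ is the unique best and $b_h$ is the unique worst member of $S_h$. Members of $S_h$ miss only members of $S_h$, with two exceptions when $h\ge2$: object $a_h$ misses $b_{h-1}$, and $b_h$ misses $a_{h-1}$. By the induction hypothesis, $b_{h-1}$ is strictly below $S_h$ and $a_{h-1}$ is strictly above it.

\medskip\noindent
\emph{a) The members of $S_h$ are not all tied.}
Otherwise, pair the members of
\[
H_{b_h}=\{b_h,b_h,b_h,a_{h-1},a_h,a_{h+1}\}
\quad\text{and}\quad
H_{a_h}=\{a_h,a_h,a_h,b_{h-1},b_h,b_{h+1}\}
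\]
in the order shown. For $h\ge2$, this gives $H_{b_h}\rhd H_{a_h}$, so $a_h\succ b_h$. For $h=1$, it gives $H_{b_1}\unrhd H_{a_1}$, and the win of $a_1$ yields $a_1\succ b_1$ by Lemma~\ref{L:nec}. Both conclusions contradict the tie.

\medskip\noindent
\emph{b) Object $a_h$ is the unique best or $b_h$ is the unique worst member of $S_h$.}
Otherwise, $S_h$ has a best member $i\ne a_h$ and a worst member $j\ne b_h$, and $i\succ j$ by a). The objects missed by $j$ lie in $S_h$ or below it, so they are weakly below $i$. The objects missed by $i$ lie in $S_h$ or above it, so they are weakly above $j$. The cross pairing shows that $H_i\unrhd H_j$, and \eqref{rule} gives $j\succeq i$, a contradiction.

\medskip\noindent
\emph{c) If $a_h$ is the unique best member of $S_h$, then $b_h$ is the unique worst.}
This is clear for $h=q$. Let $h<q$, put $S=S_h\setminus\{a_h\}$, and suppose that $S$ has a worst member $j\ne b_h$.

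First, let $j=b_{h+1}$. We have $b_h\succeq b_{h+1}$ and $a_{h-1}\succeq a_h\succ a_{h+2}$, hence
\[
H_{b_h}=\{b_h,b_h,b_h,a_{h-1},a_h,a_{h+1}\}\ \rhd\
\{b_{h+1},b_{h+1},b_{h+1},a_{h+2},a_h,a_{h+1}\}=H_j.
\]
Thus $j\succ b_h$, contrary to the choice of $j$.

Second, let $j\ne b_{h+1}$. Then $j$ misses only members of $S$. Take a best member $i$ of $S$, choosing $i=b_h$ if all members of $S$ are tied, so that $i\ne j$. The objects missed by $i$ lie in $S$ or above it. The cross pairing gives $H_i\unrhd H_j$, so $j\succeq i$. Consequently, all members of $S$ are tied and $i=b_h$. But $b_h$ misses $a_h$, which is strictly above $j$. Hence $H_i\rhd H_j$ and $j\succ i$, a contradiction.

\medskip\noindent
\emph{d) If $b_h$ is the unique worst member of $S_h$, then $a_h$ is the unique best.}
Part c) used only \eqref{rule} and the induction hypothesis. Both are preserved when the letters $a$ and $b$ are exchanged and the ranking is reversed, so the same argument applies.

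\medskip
Parts b)--d) complete the induction. All bystanders belong to $V$, which proves the last assertion.
\end{proof}

\begin{corollary}
For every $n\ge4$, no scoring procedure satisfies both $SC$ and $MI$ on the extremal ranking problems with $n$ objects and $m\le3$. For even $n$, the domain can be restricted further to balanced problems.
\end{corollary}

\section{When can the reversal be limited?}\label{S4}

Example~\ref{E:ladder} has many comparisons, and most of them are repeated three times. To see how far this is necessary, we need a large supply of self-consistent rankings.

\subsection{Supported rankings}

A self-consistent ranking may separate objects for reasons that come from the schedule and the ranking itself, as the examples of \citet[Proposition~3.1]{Csa19a} and \citet[Remark~4.2]{Csa19b} show. We combine this observation with the standard notion of an equitable partition \citep[Section~9.3]{GR01}.

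\begin{definition}
A ranking is \emph{supported} in $(N,R,M)$ if $i\succ j$ implies that $s_i>s_j$ or that $m_i(U)>m_j(U)$ for some upper set $U$. It is \emph{equitable} if $i\sim j$ implies that $m_i(U)=m_j(U)$ for all upper sets $U$.
\end{definition}

A \emph{refinement} of a ranking keeps all its strict relations, and hence all its upper sets. To \emph{split} a class by a function means to order its members by decreasing value of that function. Splitting a class by $s_i$, or by $m_i(U)$ for an upper set $U$, turns a supported ranking into a supported one.

We also need summation by parts. If a vector $\mathbf y$ on a set $C$ takes the values $\tau_1>\dots>\tau_t$ and $\sum_{w\in C}\delta_w=0$, then
\begin{equation}\label{abel}
\sum_{w\in C}\delta_wy_w=\sum_{h=1}^{t-1}(\tau_h-\tau_{h+1})\sum_{w\in C:\,y_w\ge\tau_h}\delta_w.
\end{equation}
The principal submatrix of $M$ on $C$ is denoted by $M_C$, and the unit vectors by $\mathbf e_i$.

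\begin{lemma}\label{L:refine}
Let $\succeq$ be a supported ranking.
\begin{enumerate}
\item[(a)] It has a self-consistent refinement.
\item[(b)] If it is equitable, $i\sim j$, and $m_{iw}\ne m_{jw}$ for some $w$ outside the class of $i$ and $j$, then it has a supported refinement in which $i$ is strictly above $j$.
\item[(c)] If it is equitable and $\mathbf x^\top M_C\mathbf x>0$ for a class $C$ and a vector $\mathbf x$ with sum zero, then it has a supported refinement with more classes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a supported refinement with the largest number of classes. Tied objects have equal row sums and equal values of $m_i(U)$ for every upper set, since otherwise their class could be split. Suppose that $s_i\ge s_j$ and $m_i(U)\ge m_j(U)$ for all upper sets. Support excludes $j\succ i$, and a strict inequality excludes $i\sim j$. Lemma~\ref{L:suf} applies.

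(b) Let $C$ be the class of $i$, let $D$ be the class of $w$, and let $B$ be the submatrix of $M$ with rows in $C$ and columns in $D$. Its row sums are equal, and so are its column sums. As $B^\top(\mathbf e_i-\mathbf e_j)\ne\mathbf 0$, the matrix $BB^\top$ has an eigenvector $\mathbf u$ with an eigenvalue $\lambda>0$ and $u_i>u_j$. Put $\mathbf v=B^\top\mathbf u$, so that $B\mathbf v=\lambda\mathbf u$. Split $C$ by $\mathbf u$ and $D$ by $\mathbf v$.

Let $x,y\in C$ with $u_x>u_y$. Then $\sum_{z\in D}(m_{xz}-m_{yz})v_z>0$. By \eqref{abel}, $m_x(D')>m_y(D')$ for some top segment $D'$ of $D$ in the new ranking. The old classes above $D$ contribute equally to $x$ and $y$ by equitability. Together with $D'$, they form an upper set that supports $x\succ y$. The new strict relations within $D$ are supported in the same way, by $\mathbf v=B^\top\mathbf u$.

(c) The symmetric matrix $M_C$ has equal row sums, so the vectors with sum zero form an invariant subspace. By assumption, this subspace contains an eigenvector $\mathbf u$ with a positive eigenvalue. It is not constant. Split $C$ by $\mathbf u$ and argue as in (b), with $D=C$ and $\mathbf v=\mathbf u$.
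\end{proof}

\begin{definition}\label{D:base}
For each schedule $M$, fix a ranking with the largest number of classes among those that are supported when all results are zero. It is called the \emph{base ranking}, and its classes are called \emph{blocks}.
\end{definition}

The ranking in which all objects are tied is supported, so a base ranking exists. It is supported for every results matrix.

\begin{lemma}\label{L:block}
Every block $C$ is a macrovertex, and its members have the same number $d_C$ of comparisons. The matrix $M_C$ has equal row sums and is negative semidefinite on the vectors with sum zero. If $i,j\in C$ and $m_{ij}=0$, then rows $i$ and $j$ of $M$ are equal.
\end{lemma}

\begin{proof}
The base ranking is equitable, since otherwise a block could be split by some $m_i(U)$. This and Lemma~\ref{L:refine}(b)--(c), applied with zero results, give all assertions except the last. If $m_{ij}=0$, then $\mathbf x=\mathbf e_i-\mathbf e_j$ satisfies $\mathbf x^\top M_C\mathbf x=0$. It lies in an invariant subspace on which $M_C$ is semidefinite, so $M_C\mathbf x=\mathbf 0$. The two rows also agree outside the macrovertex $C$.
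\end{proof}

\subsection{Few or unrepeated comparisons}

The following method ranks each block by a linear system of the kind used in the generalized row sum of \citet{Che94}.

\begin{definition}
\emph{Block method}: Objects in different blocks are ordered as in the base ranking. Each block $C$ is split by the solution $\mathbf y$ of
\begin{equation}\label{block}
(d_C+1)y_i=s_i+\sum_{w\in C}m_{iw}y_w\qquad(i\in C).
\end{equation}
\end{definition}

The system is strictly diagonally dominant, so it has a unique solution.

\begin{theorem}\label{T:upper}
The block method is self-consistent. For any two adjacent ranking problems, the number of pairs of bystanders that it disturbs is at most
\begin{enumerate}
\item[(a)] $(d-1)^2$ if every object has at most $d$ comparisons;
\item[(b)] $(n-1)(n-3)/3$ if the problems are unweighted.
\end{enumerate}
\end{theorem}

\begin{proof}
We check the condition of Lemma~\ref{L:suf}. Let $s_i\ge s_j$ and $m_i(U)\ge m_j(U)$ for all upper sets. The block of $j$ cannot be above that of $i$, so $i\succ j$ if the blocks differ. If $i,j$ lie in one block $C$, then
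\begin{equation}\label{diff}
(d_C+1)(y_i-y_j)=s_i-s_j+\sum_{w\in C}(m_{iw}-m_{jw})y_w.
\end{equation}
By \eqref{abel} and Lemma~\ref{L:block}, the last sum is a combination, with positive coefficients, of the numbers $m_i(U)-m_j(U)$ for the upper sets that contain some but not all members of $C$. For the other upper sets, these numbers are zero. Hence $y_i\ge y_j$, strictly if one of the assumed inequalities is strict. This proves $SC$.

Only $s_k$ and $s_\ell$ differ between adjacent problems. A disturbed pair must therefore lie within the block of $k$ or within the block of $\ell$.

(a) If $i,j$ lie in one block and $m_{ij}=0$, the sum in \eqref{diff} vanishes by Lemma~\ref{L:block}. Thus the members of a disturbed pair have met each other. A bystander in the block of $k$ has either met $k$, or has the same row of $M$ as $k$ and so has met $\ell$. The same holds with $k$ and $\ell$ exchanged. At most $2(d-1)$ bystanders have met $k$ or $\ell$, and each of them has met at most $d-1$ other bystanders. This leaves at most $(d-1)^2$ pairs.

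(b) By Lemma~\ref{L:block}, not having met is an equivalence relation on a block $C$. Call its equivalence classes \emph{groups}. They have a common size $a$, because $M_C$ has equal row sums. Write $y(A)$ and $s(A)$ for sums over a set $A$. For $i$ in a group $A$, equation \eqref{block} reads $(d_C+1)y_i=s_i+y(C)-y(A)$, and summing over $A$ gives $(d_C+1+a)y(A)=s(A)+ay(C)$. If $j$ lies in a group $B$ of the same block, it follows that
\[
(d_C+1)(y_i-y_j)=s_i-s_j-\frac{s(A)-s(B)}{d_C+1+a}.
\]
The pair can be disturbed only if $A\ne B$ and $A\cup B$ contains $k$ or $\ell$.

Suppose that $k$ and $\ell$ lie in one block with $t$ groups. They belong to different groups, so the number of disturbed pairs is at most
\begin{equation}\label{F}
F(t,a)=(a-1)^2+2(a-1)(t-2)a.
\end{equation}
This is zero for $a=1$. For $a\ge2$, we have $4\le ta\le n$ and
\[
(ta-1)(ta-3)-3F(t,a)=\bigl(a(t-3)+1\bigr)^2-1\ge0,
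\]
since $a(t-3)+1$ is a nonzero integer. The bound follows.

Suppose that $k$ and $\ell$ lie in different blocks, of sizes $c$ and $c'$. The first contains at most $(a-1)(c-a)\le(c-1)^2/4$ disturbed pairs, and the second at most $(c'-1)^2/4$. The total is at most $(n-2)^2/4$, which does not exceed $(n-1)(n-3)/3$ for $n\ge4$.
\end{proof}

\begin{corollary}
$SC$ and $MI$ are compatible on the unweighted ranking problems with $n\ge5$ objects.
\end{corollary}

\begin{proof}
For $n\ge5$, we have $(n-1)(n-3)/3<\binom{n-2}{2}$.
\end{proof}

Both bounds are attained in the following family. The case $t=a=2$ is the example of \citet[Example~3.3]{Csa19a}, and the proof extends his argument.

\begin{example}\label{E:multi}
Take $t\ge2$ groups of $a\ge2$ objects. Two objects meet once if they are in different groups, and never otherwise. Choose $k$ and $\ell$ in different groups $A$ and $B$. Let $r_{k\ell}=-r_{\ell k}=1$, let all other results be zero, and put $R'=-R$.
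\end{example}

\begin{proposition}\label{P:sharp}
In Example~\ref{E:multi}, every self-consistent scoring procedure reverses at least $F(t,a)$ pairs of bystanders. Consequently, bound (a) of Theorem~\ref{T:upper} is optimal if $n\ge2d$, and bound (b) is optimal if $n$ is divisible by three.
\end{proposition}

\begin{proof}
Consider $(N,R,M)$. By Lemma~\ref{L:nec}, the bystanders within each group are tied, $k$ is strictly above the rest of $A$, and $\ell$ is strictly below the rest of $B$. Let $i\in P$ and $j\in Q$ be bystanders in different groups such that $P=A$ or $Q=B$. There are $F(t,a)$ such pairs. If $i\succeq j$, then every member of $P$ is weakly above every member of $Q$, and strictly above in at least one case. Hence $m_j(U)-m_i(U)=|U\cap P|-|U\cap Q|$ is nonnegative for all upper sets and positive for some. Lemma~\ref{L:nec} gives $j\succ i$, a contradiction. Thus $j\succ i$ in every self-consistent ranking for $(N,R,M)$, and $i\succ j$ in every self-consistent ranking for $(N,-R,M)$.

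Finally, $F(2,d)=(d-1)^2$ and $F(3,n/3)=(n-1)(n-3)/3$. Adding objects without comparisons does not affect the argument, and the case $d=1$ is trivial.
\end{proof}

Adding at most two such objects also shows that, in unweighted problems, the largest share of pairs whose reversal can be forced tends to $2/3$ as $n\to\infty$.

\subsection{Two comparisons per pair}

It remains to decide whether Theorem~\ref{T:main} could hold with $m=2$. We use two known results.

The first is \citet[Proposition~4.4]{Csa19a}: the generalized row sum method is self-consistent, and its order within a macrovertex does not depend on the result between two objects outside the macrovertex.

The second is the classification of root systems, in the form used by \citet{CGSS76}; see also \citet[Chapter~8]{BH12}. Consider a finite set of Euclidean vectors of squared length $2$ with integer inner products, which cannot be divided into two nonempty mutually orthogonal parts. Up to isometry, it is contained in $D_t=\{\pm\mathbf e_x\pm\mathbf e_y:1\le x<y\le t\}$ for some $t$, or in the root system $E_8$, which consists of $120$ pairs of opposite vectors.

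\begin{theorem}\label{T:two}
Let $n\ge250$. For any two adjacent ranking problems with $m\le2$, there is a self-consistent scoring procedure that does not reverse all pairs of bystanders.
\end{theorem}

\begin{proof}
Assume the contrary. Then each pair of bystanders has one strict order in all self-consistent rankings for the first problem, and the opposite order in all those for the second. This has three consequences.
\begin{enumerate}
\item[(i)] All bystanders have the same row sum $c$.
\item[(ii)] All bystanders lie in one block $V$.
\item[(iii)] No set of two or more bystanders is a macrovertex.
\end{enumerate}
Indeed, the ranking by row sums and the base ranking are supported, and each of them orders the bystanders identically in the two problems. Thus (i) and (ii) follow from Lemma~\ref{L:refine}(a). The generalized row sum method gives (iii).

\medskip\noindent
\emph{a) A representation by vectors.}
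Put $g_{ij}=2-m_{ij}$ for $i,j\in V$. By Lemma~\ref{L:block}, the matrix $[g_{ij}]$ has a constant row sum $\rho\ge2$ and is positive semidefinite on the vectors with sum zero. Hence it is positive semidefinite, so it is the Gram matrix of vectors $\mathbf u_i$ of squared length $2$ with nonnegative integer inner products. Two objects with the same vector form a macrovertex and have not met. By (iii) and $m_{k\ell}\ge1$, only the vectors of $k$ and $\ell$ can be repeated, and each occurs at most twice.

Join distinct $i,j\in V$ if $g_{ij}>0$. Every component of this graph is a macrovertex. If $\rho=2$, any two bystanders form a macrovertex, contrary to (iii). So $\rho>2$, every component has at least two objects, and every component contains $k$ or $\ell$ by (iii). Some component $K$ therefore has at least $124$ objects, and at least $122$ different vectors. No two of these are opposite, so they do not fit in $E_8$. We may assume that they lie in $D_t$.

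\medskip\noindent
\emph{b) The objects of $K$ are the edges of a multigraph.}
This is the classical reduction to line graphs, which we include because vectors may be repeated. Let $\boldsymbol\sigma=\sum_{i\in K}\mathbf u_i$, so that $\mathbf u_i^\top\boldsymbol\sigma=\rho$ for all $i\in K$.

Suppose that a coordinate $y$ occurs with both signs. Two vectors with opposite signs at $y$ have a nonnegative inner product only if their other terms coincide. After a change of sign, they are $\mathbf e_x+\mathbf e_y$ and $\mathbf e_x-\mathbf e_y$, and no vector different from these involves $y$. It follows that $\sigma_y=0$ and $\sigma_x=\rho$. Any other vector of $K$ that is not orthogonal to them has the form $\mathbf e_x\pm\mathbf e_{y'}$. Then $\sigma_{y'}=0$, so $y'$ also occurs with both signs. By connectivity, the vectors of $K$ consist of pairs $\mathbf e_x\pm\mathbf e_y$ with a common $x$. A pair that contains neither the vector of $k$ nor that of $\ell$ gives a macrovertex of two bystanders, contrary to (iii).

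We may thus assume that all vectors of $K$ have the form $\mathbf e_x+\mathbf e_y$. Regard the objects of $K$ as the edges $xy$ of a connected multigraph $\Gamma$, so that $g_{ij}$ counts common endpoints. The degrees of the two ends of every edge add up to $\rho$. Hence there are $\alpha\le\beta$ such that the ends of every edge have degrees $\alpha$ and $\beta$. If $\alpha=1$, then $\Gamma$ is a star and (iii) fails. So $\alpha\ge2$.

Call a vertex \emph{special} if it is an endpoint of $k$ or $\ell$. There are between two and four special vertices. Edge multiplicities are at most two, and a double edge has two special endpoints.

\medskip\noindent
\emph{c) The multigraph $\Gamma$ is a cycle.}
Suppose that $\beta\ge3$. We first find two different edges $i^+=vx$ and $i^-=vy$, neither of them double, such that $x$ and $y$ have degree $\beta$ and
\begin{equation}\label{choice}
\beta-\nu\ge\mu+2.
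\end{equation}
Here $\nu$ is the number of edges between $x$ and $y$, and $\mu$ is the largest multiplicity of an edge at $x$ or $y$.
\begin{itemize}
\item Let $\beta\ge6$. The multigraph has at least $17$ vertices, and at least half of them have degree $\alpha$. Take a non-special vertex $v$ of degree $\alpha$ and any two edges at $v$. Then $\mu,\nu\le2$.
\item Let $\beta\in\{4,5\}$. At least $124/5>24$ vertices have degree $\alpha$, and at most $24$ vertices are special or adjacent to a special vertex. Take any other vertex $v$ of degree $\alpha$ and two edges at $v$. Then $\mu=1$ and $\nu\le1$.
\item Let $\beta=3$. At least $124/3>40$ vertices have degree $3$, and at most $40$ vertices are within distance two of a special vertex. Take any other vertex $x$ of degree $3$, and let $x,v,y$ begin a shortest path to a special vertex. Then $\mu=1$ and $\nu=0$.
\end{itemize}

Let $A$ consist of the edges at $y$ that avoid $v$ and $x$, and let $B$ consist of the edges at $x$ that avoid $v$ and $y$. Both sets have $\beta-\nu-1$ members. Let $C$ be the rest of $V\setminus\{i^+,i^-\}$, and refine the base ranking on $V$ by
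\[
\{i^+\}\succ A\succ C\succ B\succ\{i^-\}.
\]
We show that this refinement is supported when all results are zero, contrary to Definition~\ref{D:base}. Write $g_i(W)=\sum_{w\in W}g_{iw}$. For $i,j\in V$ and $U\subseteq N$,
\[
m_i(U)-m_j(U)=g_j(V\cap U)-g_i(V\cap U)=g_i(V\setminus U)-g_j(V\setminus U).
\]
Put $T=A\cup\{i^+\}$ and $L=B\cup\{i^-\}$. A new relation $i\succ j$ is then supported by any one of the inequalities
\begin{equation}\label{four}
g_{ii^+}<g_{ji^+},\qquad g_{ii^-}>g_{ji^-},\qquad g_i(T)<g_j(T),\qquad g_i(L)>g_j(L).
\end{equation}
The pair $(g_{ji^+},g_{ji^-})$ equals $(0,1)$ on $A$, equals $(0,0)$ or $(1,1)$ on $C$, and equals $(1,0)$ on $B$. The first two inequalities therefore cover all relations among $A$, $C$ and $B$.

Consider a relation $i^+\succ j$. If $g_{ji^-}=0$, the second inequality holds. If $j$ joins $x$ and $y$, then $g_{i^+}(T)=2<\beta-\nu=g_j(T)$. In all remaining cases, $j=i^-$ or $j$ joins $v$ or $y$ to a vertex outside $\{v,x,y\}$. Then \eqref{choice} gives
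\[
g_j(L)\le1+\mu<\beta-\nu=g_{i^+}(L).
\]
The relations $j\succ i^-$ follow by exchanging $x$ with $y$, $i^+$ with $i^-$, and $T$ with $L$. So \eqref{four} covers every new relation, which is the required contradiction. Hence $\alpha=\beta=2$.

\medskip\noindent
\emph{d) A cycle leaves a choice.}
The objects of $K$ can now be numbered cyclically so that neighbours meet once and all other pairs meet twice. We choose one of the two problems, an object $z\in K\cap\{k,\ell\}$, and a supported refinement of the base ranking in which the members of $K\setminus\{z\}$ are tied with each other but not with $z$.

If $K$ contains only one of $k$ and $\ell$, call it $z$, choose a problem with $s_z\ne c$, and split $V$ by row sums. If $K$ contains both, choose a problem with $s_k\ne s_\ell$. By (i), one of these two objects has the unique largest or the unique smallest row sum. Call it $z$, and place it above or below the rest of $V$ accordingly.

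The reflection $z+h\mapsto z-h$ of $K$, extended by the identity outside $K$, preserves $M$ and every class. Split classes by functions $m_i(U)$, where $U$ is a current upper set, until the ranking is equitable. It remains supported, and every class remains invariant under the reflection. Thus $z+1\sim z-1$ and $z+2\sim z-2$. These two pairs lie in different classes, because $z+1$ and $z+2$ have different numbers of comparisons with the class of $z$. Moreover,
\[
m_{z+1,z+2}=1\qquad\text{and}\qquad m_{z-1,z+2}=m_{z+1,z-2}=2.
\]
By parts (b) and (a) of Lemma~\ref{L:refine}, each of the pairs $\{z+1,z-1\}$ and $\{z+2,z-2\}$ can be ordered in either way by a self-consistent ranking for the chosen problem. At least one of them consists of bystanders, contrary to our assumption.
\end{proof}

\section{Conclusions}\label{S5}

\begin{table}[htbp]
\centering
\caption{The largest number of pairs of bystanders whose reversal can be forced by self-consistency in two adjacent problems}\label{Tab}
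\medskip
\begin{tabular}{llll}\toprule
Domain & Number of pairs & Range & Source\\\midrule
Round-robin & $0$ & $n\ge4$ & \citet{Csa19a}\\
All $d_i\le d$ & $(d-1)^2$ & $n\ge2d$ & Thm.~\ref{T:upper}, Prop.~\ref{P:sharp}\\
$m=1$ & $(n-1)(n-3)/3$ & $3\mid n$ & Thm.~\ref{T:upper}, Prop.~\ref{P:sharp}\\
$m\le2$ & fewer than $\binom{n-2}{2}$ & $n\ge250$ & Thm.~\ref{T:two}\\[2pt]
$m\le3$ & $\binom{n-2}{2}$ & $n\ge4$ & Thm.~\ref{T:main}\\\bottomrule
\end{tabular}
\end{table}

Table~\ref{Tab} collects the results. The conflict found by \citet{Csa19a} can involve every pair of objects that independence of irrelevant matches is meant to protect. For $n\ge250$, three is the smallest number of comparisons per pair at which one match can force this. The reversal cannot be avoided by choosing another self-consistent method, and in particular it occurs under the generalized row sum and least squares methods.

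The scope of these findings is limited in three ways. First, by Lemma~\ref{L:refine}(a), a reversal can be forced only between objects with equal row sums, so Theorem~\ref{T:main} bears most directly on tie-breaking by strength of schedule. Second, the block method serves to locate the limits of the axiom and is not proposed for practical use: it may depend on the names of the objects, and it orders the blocks without regard to the results. Third, the procedure in Theorem~\ref{T:two} depends on the two given problems. We have not shown that a single procedure satisfies $SC$ and $MI$ on all large problems with $m\le2$.

The constant $250$ has not been optimized. The largest share of pairs whose reversal can be forced when $m=2$ remains open, as do the corresponding upper bounds when a comparison may be added or deleted.

\end{document}
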